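# Dimension-Free Control from Batch Data under Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

How much data, collected in advance, is needed to control a stochastic system subject to $m$ expectation constraints? Known bounds for tabular constrained MDPs multiply the unconstrained sample size by $m$ or by the number of states. We determine the minimax answer up to universal constants, on arbitrary state and action spaces. Suppose the learner has $N$ draws of each stage's noise and competes with all policies within trajectory KL divergence $B$ of a reference policy. Then $N=\Theta\big((B+\log(m/\delta))/\epsilon^2\big)$ draws are necessary and sufficient to find the best constraint margin to accuracy $\epsilon$ with probability $1-\delta$. No convexity or continuity is assumed. For tabular MDPs with horizon $H$, $A$ actions and unit per-step rewards, this gives $\Theta\big((H^3\log A+H^2\log(m/\delta))/\epsilon^2\big)$ samples per stage, state and action, provided there are at least about $\log m$ states. Up to $A^H$ constraints therefore cost only a constant factor. We also obtain the exact rate for discounted problems on large state spaces. The algorithm makes one pass over the data, using a risk-seeking Bellman backup on two draws per stage.

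## 1. Introduction

We consider the problem of learning a policy that meets many constraints from a fixed dataset. A scheduler may owe a service level to each of thousands of customers, and a vehicle may have a separate risk limit for every obstacle. Constrained Markov decision processes (CMDPs) are the standard model for such tasks (Altman, 1999). Often the data are gathered before the constraints are known, so the learner cannot direct its sampling toward the policy it will eventually use.

For a single constraint the statistical picture is clear. With equally many samples from each state-action pair, a discounted CMDP is as easy as an MDP when a small violation is tolerated (Vaswani et al., 2022). For $m$ constraints and $S$ states, the known batch bounds are larger by a factor of $S$ (HasanzadeZonuzy et al., 2021) or a factor of $m$ (Buckley et al., 2025). The latter authors leave open whether their dependence on $m$ can be made logarithmic. Neither bound is useful when both $S$ and $m$ are large. We ask for the exact answer in that regime: *how many samples does batch control under $m$ constraints require, when the state space may be arbitrarily large?*

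There are two obstacles. First, uniform convergence fails on large state spaces, because a policy can memorize the sample. Second, the usual Lagrangian reduction solves a long sequence of unconstrained problems, each of which depends on the data used for the earlier ones. Covering all possible multipliers costs a factor $m$. Solving each problem on new data costs a factor $\epsilon^{-2}\log m$.

We avoid both costs by letting the policy learn online along with the multipliers, from two new draws per stage in each round. Our contributions are:

- We give a policy update whose regret against adaptively chosen rewards depends only on the comparator's KL divergence from a reference policy (Theorem 4.1).
- We deduce that $O((B+\log(m/\delta))/\epsilon^2)$ draws per stage suffice under $m$ constraints (Theorem 4.2). There are no hidden logarithms and no burn-in terms.
- We prove a matching lower bound for tabular MDPs with known rewards (Theorem 4.4). To our knowledge, the resulting finite-horizon rate is new even without constraints: it has no $\log S$, and $\log(1/\delta)$ does not multiply the leading power of the horizon.
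- We determine the corresponding rate for discounted problems on large state spaces (Theorem 4.5).

## 2. Problem Formulation

Let $\mathcal X$, $\mathcal A$ and $\Xi$ be standard Borel spaces of states, actions and noise values. All maps are measurable, and logarithms are natural. Starting from a fixed state $x_1$, the system evolves by

$$x_{h+1}=f_h(x_h,a_h,\xi_h),\qquad h=1,\dots,H .$$

The maps $f_h$ are known. The noise variables $\xi_h\sim\nu_h$ are independent, and their laws are unknown. A random initial state is modeled by one extra stage.

A *reward* $\rho=(\rho_1,\dots,\rho_H)$ consists of nonnegative functions $\rho_h(x,a,\xi)$. It is *admissible* if its sum along every path, started from any stage and state, is at most $1$. Rewards with values in $[0,1/H]$ are admissible, and so are convex combinations of admissible rewards.

A policy $\pi$ draws $a_h$ from a distribution that may depend on the observed history and on a random seed. Mixtures of policies are therefore policies. Write $J(\pi;\rho)=\mathbb E_\pi\sum_h\rho_h(x_h,a_h,\xi_h)$. Given a Markov reference policy $\pi^0$, define

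$$\mathrm{KL}_h(\pi)=\mathbb E_\pi\,\mathrm{KL}\big(\pi_h(\cdot\mid\text{history, seed})\,\|\,\pi^0_h(\cdot\mid x_h)\big),\qquad \mathrm{KL}(\pi)=\sum_h\mathrm{KL}_h(\pi).$$

If there are $A$ actions and $\pi^0$ is uniform, then every policy has $\mathrm{KL}(\pi)\le H\log A$.

### 2.1 Batch Control under Constraints

The learner is given admissible rewards $r_1,\dots,r_m$ and thresholds $b_1,\dots,b_m\in[0,1]$. Its dataset contains $N$ draws from each $\nu_h$, all independent. Let $J_i(\pi)=J(\pi;r_i)$. The *margin* of a policy and the best margin within a KL budget $B$ are

$$M(\pi)=\min_{i\le m}\big(J_i(\pi)-b_i\big),\qquad M_B^*=\sup_{\mathrm{KL}(\pi)\le B}M(\pi).$$

The goal is to return a policy $\widehat\pi$ such that

$$\Pr\big[M(\widehat\pi)\ge M^*_B-\epsilon\big]\ge1-\delta. \tag{OPT}$$

In particular, if some policy within the budget satisfies all constraints $J_i\ge b_i$, then $\widehat\pi$ violates none by more than $\epsilon$. The budget restricts only the comparator, and $B=H\log A$ imposes no restriction when $\pi^0$ is uniform. Corollary 4.3 adds a separate objective.

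### 2.2 Examples

**Tabular MDPs.** Suppose the transition probabilities are unknown and we hold $N$ independent transitions from each triple $(h,x,a)$. Let $\xi_h$ be a table with one sampled successor for every pair $(x,a)$, and let $f_h$ look up the relevant entry. Unknown stochastic rewards can be stored in the same table. This is the parallel sampling model of Kearns & Singh (1999).

**Control from recorded scenarios.** In inventory control, scheduling and online allocation, the effect of an action is known once the demand or arrival $\xi_h$ is known. The dataset then consists of $N$ past scenarios. The state may be continuous and the dynamics discontinuous.

**Chance constraints.** The state may record the whole history, so $r_i$ can be the indicator of any event concerning the trajectory. This enlarges the state space but requires no additional data.

## 3. Proposed Approach

The margin is the minimum of $\langle\lambda,J(\pi)-b\rangle$ over probability vectors $\lambda$ on $[m]$. We solve the resulting game with exponential weights for $\lambda$ and return a uniform mixture of the policies played. This scheme is due to Freund & Schapire (1999). It was applied to constrained classification by Agarwal et al. (2018), and to batch policy learning, with a separate evaluation step for the constraints, by Le et al. (2019). In those works the second player best responds. Ours takes one small step per round.

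### 3.1 Meta-Algorithm

Let $N=2T$. Round $t$ uses two new draws $\xi^1_{t,h},\xi^2_{t,h}$ from each stage. The *two-point model* of round $t$ is the system whose stage-$h$ noise is uniform on these two draws, independently across stages. Let $\widehat J_t(\rho)$ be the value of the current policy $\pi_t$ for the reward $\rho$ in this model.

**Algorithm 1: One-pass learning under constraints**

*Input:* the dataset, a reference policy $\pi^0$, and a step size $\eta\in(0,1]$.

1. Set $\pi_1=\pi^0$ and let $\lambda_1$ be uniform on $[m]$.
2. For $t=1,\dots,T$:
   - Form the reward $\rho_t=\sum_i\lambda_t(i)\,r_i$.
   - Evaluate $G_t(i)=\widehat J_t(r_i)$ for every $i$.
   - Compute $\pi_{t+1}$ from $\pi_t$ and $\rho_t$ by Algorithm 2.
   - Set $\lambda_{t+1}(i)\propto\lambda_t(i)\exp\big(-\eta(G_t(i)-b_i)\big)$.
3. Return the uniform mixture $\widehat\pi$ of $\pi_1,\dots,\pi_T$ and the estimate $\widehat M=\min_i\frac1T\sum_t(G_t(i)-b_i)$.

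The mixture selects one $\pi_t$ at the start of an episode and follows it throughout. Hence $J_i(\widehat\pi)=\frac1T\sum_tJ_i(\pi_t)$.

### 3.2 The Policy Update

We allow stage-dependent rates $\eta\le\eta_1\le\eta_2\le\cdots$. They all equal $\eta$ except in the discounted case.

**Algorithm 2: Two-draw risk-seeking update**

Set $U_{t,H+1}=0$. For $h=H,\dots,1$, define

$$
\begin{aligned}
Y_{t,h}(x,a,\xi)&=\rho_{t,h}(x,a,\xi)+U_{t,h+1}\big(f_h(x,a,\xi)\big),\\
Q_{t,h}(x,a)&=\frac1\eta\log\frac{e^{\eta Y_{t,h}(x,a,\xi^1_{t,h})}+e^{\eta Y_{t,h}(x,a,\xi^2_{t,h})}}2,\\
U_{t,h}(x)&=\frac1{\eta_h}\log\int e^{\eta_hQ_{t,h}(x,a)}\,\pi_{t,h}(da\mid x),\\
\pi_{t+1,h}(da\mid x)&=e^{\eta_h(Q_{t,h}(x,a)-U_{t,h}(x))}\,\pi_{t,h}(da\mid x).
\end{aligned}
$$

**The role of the second draw.** The last two lines are the usual soft Bellman update. The second line also takes a soft maximum over the *noise*. It exceeds the plain average of the two values by about $\eta/8$ times their squared difference, so it acts as a variance bonus.

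This bonus absorbs the sampling error along the trajectory of any fixed comparator (Lemma A.1). Its total cost is small because the $2H$ nested soft maxima collapse into a single exponential moment of the return, which lies in $[0,1]$ (Lemma A.3). Neither step loses a factor of $H$.

**Computation.** In a tabular MDP, a round consists of one backward pass and one forward pass. The total time is $O(mHSAN)$, which is linear in the size of a dataset that logs $m$ rewards per transition. On a general state space the formulas define the policy recursively, and evaluating it may take time exponential in $H$. Our claims there are statistical only.

## 4. Theoretical Analysis

### 4.1 Regret Guarantee

We first analyze the policy update by itself, against arbitrary rewards.

**Theorem 4.1 (Regret of Algorithm 2).** *Let $\eta_h=\eta\in(0,1]$. Let each $\rho_t$ be an admissible reward that may depend on all draws of earlier rounds. For every fixed policy $\pi$, with probability at least $1-\delta$,*

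$$\sum_{t=1}^T\big(J(\pi;\rho_t)-\widehat J_t(\rho_t)\big)\le\frac{\mathrm{KL}(\pi)+4\log(1/\delta)}{\eta}+\frac{\eta T}8 .$$

*(Proof in Appendix A.)*

### 4.2 End-to-End Guarantee

Combining this bound with the regret of the multipliers gives the main result.

**Theorem 4.2 (Sample complexity of Algorithm 1).** *Let $\epsilon,\delta\in(0,1)$ and $\eta=2\epsilon/3$. If*

$$T\ge\frac{3\big(B+2\log m+5\log(2/\delta)\big)}{\epsilon^2},$$

*then with probability at least $1-\delta$,*

$$M(\widehat\pi)\ge M_B^*-\epsilon,\qquad \widehat M\ge M_B^*-\epsilon,\qquad M(\widehat\pi)\ge\widehat M-\epsilon .$$

*(Proof in Appendix B.)*

The algorithm does not need to know $B$. The last inequality shows that $\widehat M$ certifies the constraints without a validation set, and this lets us optimize an objective as well.

**Corollary 4.3 (Objective and constraints).** *Let $r_0$ be an admissible objective, and let $\pi^*$ be any fixed feasible policy with $\mathrm{KL}(\pi^*)\le B$. From*

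$$N=O\!\left(\frac{B+\log\big(2m/(\epsilon\delta)\big)}{\epsilon^2}\right)$$

*draws per stage, one can find $\widehat\pi$ such that, with probability at least $1-\delta$, $J_0(\widehat\pi)\ge J_0(\pi^*)-\epsilon$ and $J_i(\widehat\pi)\ge b_i-\epsilon$ for all $i$.*

*If some policy within the budget has margin at least a known $\zeta>0$, the violation can be made zero by replacing $\epsilon$ with $\epsilon\zeta$ in the sample size. (Proof in Appendix B.)*

Appendix E gives a version for convex constraints in a Hilbert space, with no dependence on the dimension.

### 4.3 Lower Bound

**Theorem 4.4 (Matching lower bound).** *There is a universal $c>0$ such that the following hold for all $\epsilon\le1/1600$, $\delta\le1/8$ and $m\ge1$.*

1. *Let $H,A\ge2$ and $S\ge3$. A learner that achieves (OPT) against all policies, on every tabular instance of these sizes with known rewards in $[0,1/H]$, needs*
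$$N\ge c\,\frac{H\log A+\min\{\log m,S\}+\log(1/\delta)}{\epsilon^2}.$$
2. *Let $B\ge2$. A learner that achieves (OPT) on every finite instance with two actions and uniform $\pi^0$ needs $N\ge c\,(B+\log(m/\delta))/\epsilon^2$.*

*(Proof in Appendix C.)*

Thus Theorem 4.2 is optimal up to a universal constant.

The tabular literature usually takes per-step rewards in $[0,1]$ and accuracy $\epsilon'=H\epsilon$. In those units, for $S\ge\max\{3,\log m\}$, the minimax number of samples per triple $(h,x,a)$ is

$$\Theta\!\left(\frac{H^3\log A+H^2\log(m/\delta)}{\epsilon'^2}\right).$$

The cost of the constraints is added to the cost of learning the MDP, and it carries one fewer power of $H$.

### 4.4 Discounted Problems

Now let the dynamics $f$, the noise law $\nu$ and the rewards $r_i\in[0,1]$ be the same at every stage. Put

$$J_i(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{h\ge1}\gamma^{h-1}r_i(x_h,a_h,\xi_h),\qquad H_\gamma=\frac1{1-\gamma}.$$

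The dataset has $N$ draws from $\nu$ in total. In the tabular case this means $N$ transitions per state-action pair.

**Theorem 4.5 (Discounted rate).** *Let $\gamma\ge1/2$, $A\ge2$, $\epsilon\le1/1600$ and $\delta\le1/8$. The number of draws needed to achieve (OPT) against all policies, uniformly over state spaces, is*

$$N=\Theta\!\left(\frac{H_\gamma^2\log A+H_\gamma\log(m/\delta)}{\epsilon^2}\right).$$

*The lower bound holds for tabular MDPs with known rewards and $O(A^{H_\gamma}+\log m)$ states. (Proof in Appendix D.)*

## 5. Other Related Work

**Generative models.** The cubic dependence on the horizon for unconstrained MDPs is due to Azar et al. (2013). Li et al. (2024) extended it to the full range of accuracies, including finite horizons, up to logarithmic factors. Zurek & Chen (2026) determined the discounted tabular rate up to constants. Jin & Sidford (2020) treat multiple constraints by stochastic mirror descent, but choose their queries adaptively. Chen & Zhang (2026) solve several unconstrained tasks simultaneously, at a multiplicative cost logarithmic in their number.

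**Bounds without the state space.** Sparse sampling (Kearns et al., 2002) has a width independent of the number of states, without constraints and with a larger dependence on the horizon. Bounds for fixed scenarios typically involve the complexity of a policy class (Ng & Jordan, 2000), or dimensions and Lipschitz constants (Shapiro & Nemirovski, 2005). For general problems on $H$-fold product distributions, Guo et al. (2021) obtain $\widetilde O(Hk/\epsilon^2)$ for support size $k$, and $\widetilde O(H/\epsilon^2)$ under a monotonicity condition. For the sequential problems considered here, Theorem 4.2 needs neither assumption.

One-pass methods are known to avoid uniform convergence in stochastic convex optimization (Shalev-Shwartz et al., 2009). They also give logarithmic dependence on the number of constraints in stochastic packing (Agrawal & Devanur, 2015). Those settings have no controlled state dynamics.

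**Soft and risk-seeking backups.** The action part of Algorithm 2 is mirror ascent with dilated, or causal, entropy (Hoda et al., 2010; Ziebart, 2010; Neu et al., 2017). Related updates with new samples at each iteration were analyzed in tabular models by Azar et al. (2012), Kozuno et al. (2022) and Li et al. (2022). Exponential-utility backups go back to Howard & Matheson (1972), and O'Donoghue (2021) uses risk seeking as a form of optimism. Lemma A.1 is a one-sided exponential inequality in the style of Catoni (2012).

## 6. Discussion

For a finite horizon, the batch sample complexity of constrained control is governed by the sum $B+\log m+\log(1/\delta)$. The sizes of the state space and the noise space play no role.

Three questions remain. For discounted MDPs with few states, the term $H_\gamma^2\log A$ is not always necessary, and we do not determine the exact rate there. With a separate objective, our bound contains an extra additive $\log(1/\epsilon)$, so it is tight only when that term does not dominate. Finally, our output is a mixture, and we do not know whether a single Markov policy can be learned at the same rate.

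## A. Regret Analysis: Proof of Theorem 4.1

A soft maximum lies between the infimum and the supremum of its arguments. By backward induction, $Y_{t,h}(x,a,\xi)$, $Q_{t,h}(x,a)$ and $U_{t,h}(x)$ are therefore nonnegative and at most the supremum of the total reward over paths starting from $(h,x)$. Admissibility places all three in $[0,1]$.

### A.1 Optimism from two draws

**Lemma A.1.** *Let $Y,Y'$ be i.i.d. in $[0,1]$ with mean $\mu$, let $\eta\in(0,1]$, and put $Q=\frac1\eta\log\frac{e^{\eta Y}+e^{\eta Y'}}2$. Then*

$$\mathbb E\exp\big(\tfrac\eta4(\mu-Q)\big)\le1 .$$

*Proof.* Let $\sigma^2=\operatorname{Var}Y$, $D=Y-Y'$ and $Z=\mu-(Y+Y')/2$. Then $\mathbb EZ=0$, $\mathbb EZ^2=\sigma^2/2$, $\mathbb ED^2=2\sigma^2$, and

$$\mu-Q=Z-\tfrac1\eta\log\cosh(\eta D/2).$$

For $|u|\le1/2$ we have $\log\cosh u\ge u^2/2-u^4/12\ge4u^2/9$. Hence $\mu-Q\le X$, where $X=Z-\eta D^2/9$.

We have $\mathbb EX=-2\eta\sigma^2/9$. Since $\eta D^2\le|D|$, Minkowski's inequality gives

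$$\mathbb EX^2\le\Big(\frac{\sigma}{\sqrt2}+\frac{\sqrt2\,\sigma}9\Big)^2=\frac{121}{162}\sigma^2\le\frac34\sigma^2 .$$

Applying $e^u\le1+u+u^2$, valid for $u\le1$, we get

$$\mathbb Ee^{\eta X/4}\le1-\frac{\eta^2\sigma^2}{18}+\frac{3\eta^2\sigma^2}{64}\le1.\qquad\square$$

### A.2 Bounding the comparator by the soft value

**Lemma A.2.** *Let $\eta\in(0,1]$, and let the rewards be as in Theorem 4.1. For every fixed policy $\pi$, with probability at least $1-\delta$,*

$$\sum_t\big(J(\pi;\rho_t)-U_{t,1}(x_1)\big)\le\sum_h\frac{\mathrm{KL}_h(\pi)}{\eta_h}+\frac{4\log(1/\delta)}\eta .$$

*Proof.* Throughout, $\mathbb E_\pi$ averages over a trajectory of $\pi$ in the true system, with the dataset held fixed. Define

$$\overline Q_{t,h}(x,a)=\int Y_{t,h}(x,a,\xi)\,\nu_h(d\xi),\qquad E_{t,h}=\mathbb E_\pi\big[(\overline Q_{t,h}-Q_{t,h})(x_h,a_h)\big].$$

**Step 1: Decomposition.** The noise $\xi_h$ is independent of $(x_h,a_h)$, so

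$$\mathbb E_\pi\overline Q_{t,h}(x_h,a_h)=\mathbb E_\pi\big[\rho_{t,h}(x_h,a_h,\xi_h)+U_{t,h+1}(x_{h+1})\big].$$

Subtracting $\mathbb E_\pi U_{t,h}(x_h)$ and summing over $h$ gives

$$J(\pi;\rho_t)-U_{t,1}(x_1)=\sum_h\mathbb E_\pi\big[Q_{t,h}(x_h,a_h)-U_{t,h}(x_h)\big]+\sum_hE_{t,h}. \tag{1}$$

**Step 2: The policy terms.** Let $g_h(x,a)=\eta_h\sum_t(Q_{t,h}(x,a)-U_{t,h}(x))$. By the update rule, $e^{g_h(x,\cdot)}$ is the density of $\pi_{T+1,h}(\cdot\mid x)$ with respect to $\pi^0_h(\cdot\mid x)$, so it integrates to one. The Donsker–Varadhan inequality then gives

$$\int g_h(x,a)\,p(da)\le\mathrm{KL}\big(p\,\|\,\pi^0_h(\cdot\mid x)\big)$$

for every distribution $p$. Take $p$ to be the action distribution of $\pi$ and average. For every dataset,

$$\sum_t\mathbb E_\pi\big[Q_{t,h}(x_h,a_h)-U_{t,h}(x_h)\big]\le\frac{\mathrm{KL}_h(\pi)}{\eta_h}. \tag{2}$$

**Step 3: The sampling terms.** Reveal the pairs $(\xi^1_{t,h},\xi^2_{t,h})$ in increasing order of $t$ and, within a round, in decreasing order of $h$. The function $Y_{t,h}$ depends only on earlier rounds and on the later stages of round $t$. It is therefore determined before pair $(t,h)$ is revealed. The law of $(x_h,a_h)$ under $\pi$ does not depend on the data.

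By Jensen's inequality, Fubini's theorem, and Lemma A.1 applied at each $(x,a)$,

$$\mathbb E\big[e^{\eta E_{t,h}/4}\mid\text{past}\big]\le\mathbb E_\pi\,\mathbb E\big[e^{\eta(\overline Q_{t,h}-Q_{t,h})(x_h,a_h)/4}\mid\text{past}\big]\le1 .$$

It follows that $\mathbb E\exp(\frac\eta4\sum_{t,h}E_{t,h})\le1$. By Markov's inequality, $\sum_{t,h}E_{t,h}\le4\log(1/\delta)/\eta$ with probability at least $1-\delta$. Sum (1) over $t$ and use (2). $\square$

### A.3 Bounding the soft value by the learner's value

**Lemma A.3.** *If $\rho_{t,h}=0$ for all $h>L$, then for every dataset*

$$U_{t,1}(x_1)\le\widehat J_t(\rho_t)+\min\{1,\eta_L/8\}.$$

*Proof.* Put $\kappa=\eta_L$, and let $\widehat{\mathbb E}$ denote expectation under $\pi_t$ in the two-point model. For $h\le L$ we have $\kappa\ge\eta_h\ge\eta$, so Jensen's inequality gives

$$e^{\kappa U_{t,h}(x)}\le\int e^{\kappa Q_{t,h}(x,a)}\pi_{t,h}(da\mid x)\le\int\frac12\sum_{j=1}^2e^{\kappa Y_{t,h}(x,a,\xi^j_{t,h})}\,\pi_{t,h}(da\mid x).$$

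Iterating from $U_{t,L+1}=0$ yields $e^{\kappa U_{t,1}(x_1)}\le\widehat{\mathbb E}e^{\kappa R}$, where $R\in[0,1]$ is the total reward. By Hoeffding's lemma, $U_{t,1}(x_1)\le\widehat{\mathbb E}R+\kappa/8$. Finally, $\widehat{\mathbb E}R=\widehat J_t(\rho_t)\ge0$ and $U_{t,1}\le1$. $\square$

Theorem 4.1 follows from Lemmas A.2 and A.3 with $\eta_h=\eta$ and $L=H$. $\square$

## B. End-to-End Analysis

### B.1 Proof of Theorem 4.2

For losses in $[-1,1]$, exponential weights has regret at most $\log m/\eta+\eta T/2$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2, rescaled). Therefore

$$\sum_t\langle\lambda_t,G_t-b\rangle\le T\widehat M+\frac{\log m}\eta+\frac{\eta T}2. \tag{3}$$

Every policy satisfies $M(\pi)\le\langle\lambda_t,J(\pi)-b\rangle$. Also $J(\pi;\rho_t)=\langle\lambda_t,J(\pi)\rangle$ and $\widehat J_t(\rho_t)=\langle\lambda_t,G_t\rangle$. Fix $\pi$ with $\mathrm{KL}(\pi)\le B$. By Theorem 4.1 and (3), with probability at least $1-\delta/2$,

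$$\widehat M\ge M(\pi)-\alpha_1,\qquad\alpha_1=\frac{B+\log m+4\log(2/\delta)}{\eta T}+\frac{5\eta}8 .$$

The variable $\widehat M$ does not depend on $\pi$, so these events are nested along a sequence with $M(\pi)\uparrow M_B^*$. Hence $\widehat M\ge M_B^*-\alpha_1$ with probability at least $1-\delta/2$.

Next, fix $(j_1,\dots,j_H)\in\{1,2\}^H$. The sequence $(\xi^{j_h}_{t,h})_h$ has law $\nu_1\otimes\dots\otimes\nu_H$ and is independent of the earlier rounds. Averaging over the choices of $(j_h)$ shows that $G_t(i)\in[0,1]$ has conditional mean $J_i(\pi_t)$.

Hoeffding's lemma, Markov's inequality and a union bound now show that, with probability at least $1-\delta'$,

$$\sum_t\big(G_t(i)-J_i(\pi_t)\big)\le\frac{\log(m/\delta')}\eta+\frac{\eta T}8\qquad\text{for all }i. \tag{4}$$

With $\delta'=\delta/2$ this gives

$$M(\widehat\pi)\ge\widehat M-\alpha_2,\qquad\alpha_2=\frac{\log(2m/\delta)}{\eta T}+\frac\eta8 .$$

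All three claims follow, since

$$\alpha_1+\alpha_2=\frac{B+2\log m+5\log(2/\delta)}{\eta T}+\frac{3\eta}4\le\frac\epsilon2+\frac\epsilon2.\qquad\square$$

### B.2 Proof of Corollary 4.3

Fix $\alpha\in(0,1)$. For each $b_0\in\{0,\alpha,2\alpha,\dots\}\cap[0,1]$, add the constraint $J_0\ge b_0$ and run Algorithm 1 with accuracy $\alpha$ and failure probability $\alpha\delta/2$. All runs use the same data. There are at most $2/\alpha$ of them, so Theorem 4.2 holds for all runs with probability at least $1-\delta$.

Return the policy of the largest $b_0$ whose run has $\widehat M\ge-\alpha$. The largest grid point not exceeding $J_0(\pi^*)$ qualifies, because $\pi^*$ has nonnegative margin in that run. The selected run has true margin at least $-2\alpha$. Hence

$$J_i(\widehat\pi)\ge b_i-2\alpha\quad(i\ge1),\qquad J_0(\widehat\pi)\ge J_0(\pi^*)-3\alpha .$$

Taking $\alpha=\epsilon/3$ proves the first claim.

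For the second claim, let $\pi^\circ$ be a policy within the budget with margin at least $\zeta$. Take $\alpha=\epsilon\zeta/8$ and raise $b_1,\dots,b_m$ by $2\alpha$. The mixture $(1-\epsilon/4)\pi^*+(\epsilon/4)\pi^\circ$ is within the budget and meets the raised thresholds. Using it as the comparator, we obtain a policy that meets the original thresholds and loses at most $\epsilon/4+3\alpha\le\epsilon$ in the objective. $\square$

## C. Lower Bound: Proof of Theorem 4.4

We use the standard methods of Fano, Le Cam and Assouad (Tsybakov, 2009). Put $\Delta=400\epsilon\le1/4$, and write $\mathrm{kl}$ for the divergence between Bernoulli laws. The states *good* and *bad* are absorbing. Transitions not described below lead deterministically to *bad*. If a construction uses fewer than $m$ constraints, we repeat one of them.

**Fact 1.** If $F\in[0,1]$ and $\mathbb EF\ge1/4$, then $\Pr[F>1/8]\ge1/7>\delta$.

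**Fact 2.** Let $K\ge2$, and suppose data laws $P_1,\dots,P_K$ satisfy $\mathrm{KL}(P_j\|P_0)<(\log K)/6$ for some $P_0$. Then any guess of a uniformly random index $j$ is wrong with probability at least $1/4$.

Fact 1 is Markov's inequality applied to $1-F$. For Fact 2, let $p$ be the success probability. If the data came from $P_0$, the guess would succeed with probability $1/K$. Data processing therefore gives $\mathrm{kl}(p\|1/K)<(\log K)/6$.

On the other hand, $\mathrm{kl}(3/4\|1/K)\ge(\log K)/6$. For $K=2$ the left side exceeds $0.13$, and for $K\ge3$ it is at least $\frac34\log K-0.57$. Hence $p<3/4$.

### C.1 The term $H\log A$

Let $L=\lfloor H/2\rfloor$, and draw $a_1^*,\dots,a_L^*$ independently and uniformly from the action set. At a stage $h\le L$, action $a$ in state $x_1$ stays there with probability $1-1/L$. Otherwise it exits. An exit leads to *good* with probability $\frac12+\Delta\mathbf 1\{a=a_h^*\}$, and to *bad* otherwise. The only reward is $1/H$ for each stage after $L$ spent in *good*, and its threshold is zero.

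Let $q_h(a)$ be the probability that the returned policy plays $a$ at stage $h$, given that it is still in $x_1$. The staying probability is the same for all actions and instances, so $q_h$ is determined by the policy alone. Put $F=\frac1L\sum_h(1-q_h(a_h^*))$. The loss in margin is

$$\frac{H-L}H\sum_{h=1}^L\Big(1-\frac1L\Big)^{h-1}\frac\Delta L\big(1-q_h(a_h^*)\big)\ge\frac{\Delta F}{2e}.$$

Fix $h$ and condition on the special actions of the other stages. Let $P_0$ be the data law when stage $h$ has no special action. Each alternative has divergence

$$\frac NL\,\mathrm{kl}\big(\tfrac12+\Delta\,\|\,\tfrac12\big)\le\frac{4N\Delta^2}L$$

from $P_0$. Suppose this is less than $(\log A)/6$. Applying Fact 2 to a guess drawn from $q_h$ gives $\mathbb EF\ge1/4$. By Fact 1, the loss exceeds $\Delta/(16e)>\epsilon$ with probability greater than $\delta$. A successful learner therefore needs

$$N\ge\frac{L\log A}{24\Delta^2}.$$

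### C.2 The term $\log(1/\delta)$

Use the same construction with $L=1$ and $a_1^*\in\{1,2\}$. An $\epsilon$-optimal policy has $q_1(a_1^*)>1/2$, so it identifies $a_1^*$. The divergence between the two data laws is

$$N\big[\mathrm{kl}(\tfrac12+\Delta\|\tfrac12)+\mathrm{kl}(\tfrac12\|\tfrac12+\Delta)\big]\le10N\Delta^2 .$$

By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-10N\Delta^2}$. Thus

$$N\ge\frac{\log(1/(4\delta))}{10\Delta^2}\ge\frac{\log(1/\delta)}{30\Delta^2}.$$

### C.3 The term $\min\{\log m,S\}$

Assume $m\ge2$. Let $k=\min\{\lfloor\log_2m\rfloor,S-2\}$, and draw $\theta\in\{\pm1\}^k$ uniformly. At stage 1, action 1 leads from $x_1$ to an absorbing state $j\in[k]$ with probability

$$p_j=\frac{1+\theta_j\Delta}{2k},$$

and to *bad* otherwise. Put $W=(H-1)/H$. For each $w\in\{\pm1\}^k$, define a constraint by

$$r_{w,h}(x,a)=\frac{1+\sum_jw_j\mathbf 1\{x=j,\ a=1\}}{2H},\qquad b_w=\frac12+\frac W2\sum_j\frac{w_j}{4k}.$$

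The expected fraction of stages in which a policy is at $j$ and plays action 1 has the form $Wp_jy_j$. Here $y_j\in[0,1]$ is determined by the policy alone, and every $y\in[0,1]^k$ is attainable. Minimizing over $w$ gives

$$M(\pi)=-\frac W2\sum_jp_j\,|y_j-y_j^*|,\qquad y_j^*=\frac1{2(1+\theta_j\Delta)} .$$

The optimal margin is therefore zero.

The two possible values of $y_j^*$ differ by at least $\Delta$. Guess $\theta_j$ according to which value is nearer to $y_j$, and let $F$ be the fraction of wrong guesses. Since $p_j\ge1/(4k)$ and $W\ge1/3$, the loss is at least $\Delta F/48$.

Flipping $\theta_j$ changes $p_j$ and the probability of *bad* by $\Delta/k$ each, and the latter probability is at least $1/4$. Only one triple $(h,x,a)$ carries information about $\theta$. Bounding KL by $\chi^2$, the two data laws have divergence at most

$$N(\Delta/k)^2(4k+4)\le8N\Delta^2/k .$$

Suppose this is at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$, so each guess is wrong with probability at least $1/4$. By Fact 1, the loss exceeds $\Delta/384>\epsilon$ with probability greater than $\delta$. Hence $N\ge k/(16\Delta^2)$.

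### C.4 Combining the bounds

The largest of the three lower bounds is at least their average. This proves part 1.

For part 2, take $A=2$. In Section C.1 choose $L=\lfloor B/\log2\rfloor$ and $H=2L$. An optimal policy may follow $\pi^0$ after stage $L$, so its divergence is at most $B$. In Sections C.2 and C.3 choose $H=2$ and $S=\lfloor\log_2m\rfloor+3$. Every policy then has divergence at most $2\log2\le B$. In each case $M^*_B$ is the unrestricted optimum, and the three bounds apply. $\square$

## D. Discounted Problems: Proof of Theorem 4.5

### D.1 Upper bound

Let $\pi^0$ be uniform, and set

$$\iota=\log\frac5\delta,\qquad\eta=\frac\epsilon4,\qquad\eta_h=\eta\Big(1+\frac h{H_\gamma}\Big)^2,\qquad T=\left\lceil\frac{8(H_\gamma\log A+2\log m+7\iota)}{\epsilon^2}\right\rceil .$$

In round $t$, draw an independent horizon $L_t$ with $\Pr[L_t=\ell]=(1-\gamma)\gamma^{\ell-1}$. Run the round of Algorithm 1 with each $r_i$ paid only at stage $L_t$. These rewards are admissible. At later stages $Q=U=0$ whatever the noise, so the policy there is unchanged and no draws are needed. The round consumes the next $2L_t$ draws.

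We analyze this procedure with an unlimited supply of draws and then bound the number used. Fix a policy $\pi$, and let $J_i^\ell(\pi)$ be its expected $i$-th reward at stage $\ell$. Then $J_i(\pi)=\mathbb E\,J_i^{L_t}(\pi)$. Each of the following five statements fails with probability at most $\delta/5$.

**Step 1: Random horizons.** Since $L_t$ is independent of the earlier rounds, Hoeffding's lemma and Markov's inequality give

$$\sum_t\langle\lambda_t,J(\pi)\rangle\le\sum_t\langle\lambda_t,J^{L_t}(\pi)\rangle+\frac\iota\eta+\frac{\eta T}8 .$$

**Step 2: The comparator.** Condition on all the horizons and apply Lemma A.2 with $H=\max_tL_t$. We have $\mathrm{KL}_h(\pi)\le\log A$ and $\sum_{h\ge1}1/\eta_h\le H_\gamma/\eta$. Thus

$$\sum_t\langle\lambda_t,J^{L_t}(\pi)\rangle\le\sum_tU_{t,1}(x_1)+\frac{H_\gamma\log A+4\iota}\eta .$$

**Step 3: The soft value.** Let $X_t=\min\{1,\eta_{L_t}/8\}$. From $\mathbb EL_t=H_\gamma$ and $\mathbb EL_t^2\le2H_\gamma^2$ we get $\mathbb EX_t\le5\eta/8$. Since $e^u\le1+2u$ on $[0,1]$, it follows that $\mathbb Ee^{X_t}\le e^{5\eta/4}$. Lemma A.3 and Markov's inequality give

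$$\sum_tU_{t,1}(x_1)\le\sum_t\langle\lambda_t,G_t\rangle+\frac{5\eta T}4+\iota .$$

**Step 4: Evaluation.** Averaged over $L_t$ and the new draws, $G_t(i)$ has conditional mean $J_i(\pi_t)$. Hence (4) holds with $\delta'=\delta/5$.

**Step 5: The number of draws.** With $p=1-\gamma$,

$$\mathbb Ee^{pL_t/2}=\frac p{e^{-p/2}-1+p}\le2 .$$

By Markov's inequality, $2\sum_tL_t\le4H_\gamma(T\log2+\iota)\le8H_\gamma T$.

Adding Steps 1–4 and inequality (3), and using $\eta\le1$, we obtain

$$M(\widehat\pi)\ge M(\pi)-2\eta-\frac{H_\gamma\log A+2\log m+7\iota}{\eta T}\ge M(\pi)-\epsilon .$$

By Step 5, $N=\lceil8H_\gamma T\rceil$ draws suffice. If the draws run out, the learner returns $\pi^0$. We pass to the supremum over $\pi$ as in Section B.1.

### D.2 Lower bound

We slow down the informative transitions of Appendix C. A *slowed* transition stays in place with probability $\gamma$ and otherwise follows its original law. This multiplies the KL divergence of each sample by $1/H_\gamma$. If $\tau\ge1$ is the number of attempts needed to leave, then

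$$W:=\mathbb E\gamma^\tau=\frac\gamma{1+\gamma}\ge\frac13 .$$

**The term $H_\gamma^2\log A$.** Start at the root of a deterministic $A$-ary tree of depth $D=\lfloor H_\gamma\rfloor$, with a uniformly random special leaf $\ell^*$. At leaf $\ell$, action 1 is a slowed transition that leads to *good* with probability $\frac12+\Delta\mathbf 1\{\ell=\ell^*\}$ and to *bad* otherwise. The other actions lead to *bad*. The reward is 1 in *good* and 0 elsewhere.

Let $q$ be the distribution over leaves chosen by the returned policy. Since $\gamma^D\ge1/4$, the loss is at least

$$\gamma^DW\Delta\,(1-q(\ell^*))\ge\frac\Delta{12}(1-q(\ell^*)).$$

Each data law has divergence at most $4N\Delta^2/H_\gamma$ from the law with no special leaf. Apply Facts 1 and 2 with $K=A^D$ and $F=1-q(\ell^*)$. Since $\Delta/96>\epsilon$, a successful learner needs

$$N\ge\frac{H_\gamma D\log A}{24\Delta^2}.$$

**The term $H_\gamma\log(1/\delta)$.** Restrict $\ell^*$ to two leaves. An $\epsilon$-optimal policy has $q(\ell^*)>1/2$, and the two data laws have divergence at most $10N\Delta^2/H_\gamma$. As in Section C.2, $N\ge H_\gamma\log(1/\delta)/(30\Delta^2)$.

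**The term $H_\gamma\log m$.** In Section C.3, take $k=\lfloor\log_2m\rfloor$ and slow down action 1 at $x_1$. Multiply the rewards by $H$ so that they lie in $[0,1]$, and use the present value of $W$ in the thresholds.

The law of the waiting time does not depend on $\theta$. The normalized discounted occupancy of $(j,1)$ is therefore again $Wp_jy_j$, where $y_j\in[0,1]$ is determined by the policy and every $y$ is attainable. The formula for the margin is unchanged. Neighboring data laws now have divergence at most $8N\Delta^2/(kH_\gamma)$, so $N\ge H_\gamma k/(16\Delta^2)$.

Averaging the three bounds completes the proof. $\square$

## E. An Instantiation for Euclidean Constraints

Theorem 4.1 allows any rule for choosing the rewards. Following Miryoosefi et al. (2019), we can use online gradient ascent to approach a convex set.

**Proposition E.1.** *Let $\phi_h(x,a,\xi)$ take values in a separable Hilbert space, with $\|\phi_h\|\le1/H$. Put $\Phi(\pi)=\mathbb E_\pi\sum_h\phi_h$, and let $\mathcal C$ be a nonempty closed convex subset of the unit ball. From $O((B+\log(2/\delta))/\epsilon^2)$ draws per stage, one can find $\widehat\pi$ such that, for every fixed $\pi$ with $\mathrm{KL}(\pi)\le B$, with probability at least $1-\delta$,*

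$$\operatorname{dist}(\Phi(\widehat\pi),\mathcal C)\le\operatorname{dist}(\Phi(\pi),\mathcal C)+\epsilon .$$

*Proof.* Let $g(w,y)=\langle w,y\rangle-\sup_{z\in\mathcal C}\langle w,z\rangle$, so that $\operatorname{dist}(y,\mathcal C)=\max_{\|w\|\le1}g(w,y)$. Let $\widehat\Phi_t$ be the vector value of $\pi_t$ in the two-point model.

Run projected gradient ascent over the unit ball on the concave, 2-Lipschitz functions $g(\cdot,\widehat\Phi_t)$. Start at $w_1=0$ and use step size $1/(2\sqrt T)$. The regret is at most $2\sqrt T$ (Zinkevich, 2003).

Give Algorithm 2 the admissible rewards $\rho_{t,h}=(1/H-\langle w_t,\phi_h\rangle)/2$. By Theorem 4.1, with probability at least $1-\delta/2$,

$$\sum_t\langle w_t,\widehat\Phi_t-\Phi(\pi)\rangle\le\frac{2B+8\log(2/\delta)}\eta+\frac{\eta T}4 .$$

Since $g$ is affine in $y$, the two regret bounds give

$$\operatorname{dist}\Big(\frac1T\sum_t\widehat\Phi_t,\mathcal C\Big)\le\operatorname{dist}(\Phi(\pi),\mathcal C)+\frac{2B+8\log(2/\delta)}{\eta T}+\frac\eta4+\frac2{\sqrt T}.$$

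The vectors $\widehat\Phi_t-\Phi(\pi_t)$ are martingale differences of norm at most 2. By Pinelis (1994), the norm of their sum exceeds $u$ with probability at most $2e^{-u^2/(8T)}$. For the uniform mixture $\widehat\pi$, it follows that

$$\Big\|\frac1T\sum_t\widehat\Phi_t-\Phi(\widehat\pi)\Big\|\le\sqrt{\frac{8\log(4/\delta)}T}$$

with probability at least $1-\delta/2$. Choose $\eta=\epsilon$, and let $T$ be a sufficiently large constant multiple of $(B+\log(2/\delta))/\epsilon^2$. $\square$
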